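# Quantile Effects in Short Panels via Distribution Regression: Doubly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects distribution regression replaces a continuous outcome by one binary outcome per threshold, each with its own unrestricted unit effect. This paper asks how much identifying information that reduction discards when the number of periods $J$ is fixed. In the logistic model, the binary outcomes at a threshold identify the means of a $(J+1)$-dimensional space of functions of the unit effect. They bound a counterfactual probability to within $\rho^J$, for an explicit $\rho<1$. We show that, when the period indexes are distinct, the continuous outcome identifies a space of dimension $J^{J/2+o(J)}$, even if all coefficients vary with the threshold. The bound becomes $\rho^{M_J}$, where $M_J=3,7,16,37,91,\dots$ for $J=2,3,4,5,6,\dots$. We also characterize the worst-case width of the identified set exactly. It equals $\exp(-J^{J/2+o(J)})$ for almost every counterfactual. The results need no completeness condition and no restriction on the dimension of the heterogeneity.

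## 1. Introduction

Panel data help to measure how a covariate shifts the distribution of an outcome when unobserved heterogeneity is held fixed. Chernozhukov, Fernández-Val and Weidner (2024), henceforth CFW, do this with a distribution regression (DR) model in which the coefficients, unit effects and time effects all vary with the level of the outcome. They fit a separate binary logit at each threshold and let both dimensions of the panel grow. Their procedure is the same for discrete and continuous outcomes.

In this paper we ask whether working one threshold at a time loses identifying information when the number of periods $J$ is fixed. One might expect that it does not, since every other threshold brings another unrestricted unit effect. For outcomes with finitely many values this is correct in the worst case. For continuous outcomes the loss is very large. Six periods of a continuous outcome guarantee the same bound on a counterfactual distribution as 91 periods of its binarized version.

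We obtain three results. First, we describe a space of functions of the unit effect at a given threshold whose means are point identified. It is spanned by probabilities of orderings of independent logistic variables. When the coefficients vary with the threshold, these are not the probabilities of the corresponding orderings in the data. We recover them from a triangular system of differential equations in the threshold.

Second, we show that two observationally equivalent structures must give the same counterfactual probability at $M_J\ge\sqrt{(J-1)!}$ different values of the index. This yields doubly exponential bounds for counterfactual distributions and quantile effects.

Third, we show that in the worst case the data contain no further information. In particular, no finite number of periods guarantees point identification, and the double logarithm of our bound has the right leading term.

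All the results concern identification. We do not develop sampling theory for the bounds.

**Literature review.** For discrete outcomes, Chernozhukov, Fernández-Val, Hahn and Newey (2013) showed that bounds on average effects can shrink exponentially in the number of periods. The work closest to ours is Davezies, D'Haultfœuille and Laage (2021). They obtained sharp bounds with exponential rates in the fixed effects logit model, using moment theory and uniform approximation. Dobronyi, Gu and Kim (2021) and Pakel and Weidner (2023) give related bounds. Beyhum, Dhaene, Pakel and Weidner (2026), building on Bonhomme (2012), construct estimators with exponentially small bias. The static logit results apply to DR one threshold at a time, and Lemma 1 below shows that no method based on those data can beat an exponential rate. To our knowledge no faster rate was known for the DR model.

Within the DR literature, Fernández-Val, Gao, Liao and Vella (2022) study long panels. Szini (2026) estimates the coefficients of the CFW model by conditional likelihood, which does not deliver counterfactual distributions.

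With continuous outcomes, point identification is available under restrictions on the heterogeneity. Botosaru and Muris (2022) use a scalar effect that does not vary with the threshold. Arellano and Bonhomme (2016) use finite-dimensional effects and the completeness conditions of Hu and Schennach (2008). Here the effect is an unknown function. Within-unit ranks have long been used to identify constant slopes under unit-specific transformations of the outcome (Ridder and Tunalı, 1999; Abrevaya, 2000). We use them to learn about the distribution of the effects.

The proofs borrow several ideas. The differential system is a version of the formula for differentiating iterated integrals (Chen, 1977; Goncharov, 2001). The counting of zeros follows the method for Nikishin systems (Nikishin, 1980; Gonchar, Rakhmanov and Sorokin, 1997). The use of Ramsey's theorem to reduce data to ranks goes back to Moran, Snir and Manber (1985), and random sets like those in the proof of Lemma 6 appear in Gravin, Sun and Tang (2023).

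**Plan of the paper.** Section 2 gives the model and estimands. Section 3 finds the point identified averages. Section 4 derives the bounds and proves their sharpness. Section 5 concludes. The Appendix proves the theorems, and the Supplementary Appendix proves the lemmas.

**Notation.** We write $\Lambda(a)=1/(1+e^{-a})$. For a space $V$ of functions on $\mathbb R$, let $\operatorname{dist}(g,V)=\inf_{h\in V}\sup_a|g(a)-h(a)|$. The norm $\|\cdot\|$ is the total variation norm of a signed measure, which is the $L^1$ norm for densities and the $\ell^1$ norm for vectors.

## 2. Model and Parameters of Interest

### 2.1. Distribution Regression in a Short Panel

We drop the unit subscript. A unit has outcomes $Y_1,\dots,Y_J$, covariates $x=(x_1,\dots,x_J)$ and unobserved heterogeneity $v$ of arbitrary, possibly infinite, dimension. Here $J\ge2$ is fixed, and the distribution of $(Y_1,\dots,Y_J,x)$ is treated as known. In network data, the unit is a sender and $j$ runs over a fixed set of receivers. The CFW model is

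$$
\Pr(Y_j\le y\mid x,v)=\Lambda\big(b_j(y)+\alpha(y)\big),\qquad b_j(y)=x_j'\beta(y)+\gamma_j(y),\qquad y\in\mathcal Y, \tag{1}
$$

where $\alpha(y)=\alpha(v,y)$, the time effects $\gamma_j$ are common parameters, and $\gamma_1=0$. We call $b_j(y)$ the index of period $j$. The distribution of the function $\alpha$ given $x$ is restricted only by monotonicity of (1) in $y$ and by the following conditions.

**Assumption 1** (Model Conditions).

(i) *Independence:* $Y_1,\dots,Y_J$ are independent conditional on $(x,v)$.

(ii) *Model:* (1) holds on an interval $\mathcal Y$.

(iii) *Continuity:* $\alpha$, $\beta$ and $\gamma_j$ are finite and continuous on $\mathcal Y$, and $\beta$ and $\gamma_j$ are bounded.

(iv) *One tail:* either $\Pr(Y_j\le y)\to0$ as $y\downarrow\inf\mathcal Y$ for all $j$, or $\Pr(Y_j\le y)\to1$ as $y\uparrow\sup\mathcal Y$ for all $j$.

(v) *Non-collinearity:* there is no $c\ne0$ such that $(x_j-x_1)'c$ is almost surely constant for every $j$.

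Two structures satisfying Assumption 1 are *observationally equivalent* if they generate the same distribution of the observables. A quantity is *identified* if all such structures agree on it. Statements conditional on $x$ hold for almost every $x$. The conditional logit identity

$$
\Pr(Y_j\le y<Y_1\mid x)=e^{b_j(y)-b_1(y)}\Pr(Y_1\le y<Y_j\mid x)
$$

and part (v) identify $\beta$ and $\gamma_j$ on $\mathcal Y$. We therefore treat the indexes as known.

**Remark 1** (Assumption 1). Part (iv) requires the model to hold out to one end of the support, which CFW do not need. It covers censored outcomes such as trade volumes, with $\mathcal Y=[0,\infty)$ and a mass point at zero. We do not assume bounded unit effects or the existence of densities. The indexes of different periods may cross any number of times as $y$ varies. ∎

### 2.2. Estimands

Let $x_j^k$, $k\in\{0,1\}$, be counterfactual covariate values, which may depend on $x$. Put $b_j^k(y)=(x_j^k)'\beta(y)+\gamma_j(y)$ and

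$$
\Gamma_y(\xi\mid x)=\mathbb E[\Lambda(\xi+\alpha(y))\mid x],\qquad \xi\in\mathbb R.
$$

The population versions of the counterfactual distribution, quantile function and quantile effect of CFW are

$$
F_k(y)=\frac1J\sum_{j=1}^J\mathbb E\,\Gamma_y(b_j^k(y)\mid x),\qquad Q_k(\tau)=\inf\{y\in\mathcal Y:F_k(y)\ge\tau\}\wedge\sup\mathcal Y,
$$

and $\Delta(\tau)=Q_1(\tau)-Q_0(\tau)$. The problem is thus to learn $\Gamma_y(b^*\mid x)$ at an index $b^*$ that the unit did not experience.

## 3. Point Identified Averages

### 3.1. The Binary Benchmark

We use a standard duality. Let $V$ be a finite-dimensional space of bounded continuous functions that contains the constants, and let $g$ be bounded and continuous. Then

$$
\sup\Big\{\int g\,d(\nu-\tilde\nu):\ \nu,\tilde\nu\text{ are probability measures that agree on }V\Big\}=2\operatorname{dist}(g,V), \tag{2}
$$

and finitely supported measures suffice. The inequality $\le$ is immediate. On a finite subset of $\mathbb R$, equality is linear programming duality. As finite subsets increase to a dense set, the best approximants stay bounded in $V$, so the distances converge to $\operatorname{dist}(g,V)$.

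The next lemma restates the extremal property of Chebyshev–Markov rational functions (see Borwein and Erdélyi, 1995).

**Lemma 1** (Exact Approximation Error). *For distinct real numbers $\xi_1,\dots,\xi_M$ and any $b^*$,*

$$
2\operatorname{dist}\big(\Lambda(\cdot+b^*),\ \operatorname{span}\{1,\Lambda(\cdot+\xi_1),\dots,\Lambda(\cdot+\xi_M)\}\big)=\prod_{m=1}^M\tanh\frac{|b^*-\xi_m|}{4}.
$$

For $b\in\mathbb R^J$, write $\Lambda_j(a)=\Lambda(a+b_j)$. With $\delta=b_j-b_l$,

$$
\Lambda_j-\Lambda_l=(1-e^{-\delta})\Lambda_j(1-\Lambda_l)=(e^\delta-1)\Lambda_l(1-\Lambda_j). \tag{3}
$$

Suppose that the indexes $b_j=b_j(y)$ are distinct. By (3), the conditional probabilities of the values of $(1\{Y_j\le y\})_{j\le J}$ span the same space of functions of $\alpha(y)$ as $1,\Lambda_1,\dots,\Lambda_J$. With these binary data alone, the worst-case width of the identified set for $\Gamma_y(b^*\mid x)$ is therefore exactly

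$$
\prod_{j=1}^J\tanh\frac{|b^*-b_j(y)|}{4}. \tag{4}
$$

### 3.2. Two Periods

Multiply the two expressions in (3) by $\Lambda_l$ and $1-\Lambda_l$, respectively, and add them. This gives

$$
\Lambda_j-\Lambda_l=\big\{(e^\delta-1)(1-\Lambda_j)+(1-e^{-\delta})\Lambda_j\big\}\Lambda_l'. \tag{5}
$$

Now let the threshold move. Define

$$
\pi_j(y)=b_j(y)+\alpha(y),\quad P_j(y)=\Lambda(\pi_j(y)),\quad \delta_{jl}=\pi_j-\pi_l,\quad L_{jl}=\log\frac{1+e^{\pi_j}}{1+e^{\pi_l}}.
$$

The function $\delta_{jl}=b_j-b_l$ is known given $x$. It has locally bounded variation because it is a difference of monotone functions. Since $dL_{jl}=(P_j-P_l)\,d\pi_l+P_j\,d\delta_{jl}$, (5) implies

$$
dL_{jl}=\big\{(e^{\delta_{jl}}-1)(1-P_j)+(1-e^{-\delta_{jl}})P_j\big\}\,dP_l+P_j\,d\delta_{jl}. \tag{6}
$$

Each term on the right uses the distribution of each period at most once, so its integral can be estimated without bias. In the lower-tail case of Assumption 1(iv), write $\delta=\delta_{jl}$ and consider the bounded statistic

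$$
\begin{aligned}
T_{jl}(y)={}&1\{Y_l\le y\}\Big[(e^{\delta(Y_l)}-1)1\{Y_j>Y_l\}+(1-e^{-\delta(Y_l)})1\{Y_j\le Y_l\}\Big]\\
&+1\{Y_j\le y\}\,[\delta(y)-\delta(Y_j)].
\end{aligned}
$$

Integrating (6), with an integration by parts in the last term, gives

$$
\mathbb E[T_{jl}(y)\mid x]=\mathbb E[L_{jl}(y)\mid x]=\int_{b_l(y)}^{b_j(y)}\Gamma_y(\xi\mid x)\,d\xi.
$$

Two periods thus identify the counterfactual probability at the two observed indexes and also its average between them. Two observationally equivalent versions of $\Gamma_y(\cdot\mid x)$ must therefore meet at a third point.

### 3.3. Many Periods

Given $b\in\mathbb R^J$, let $\eta_1,\dots,\eta_J$ be independent with distribution functions $\Lambda_1,\dots,\Lambda_J$. For a set $S$ of periods, let $V_S(b)$ be the span of the constants and the functions

$$
a\mapsto\Pr(\eta_{j_1}<\dots<\eta_{j_r}\le a),\qquad j_1,\dots,j_r\in S\text{ distinct}.
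$$

We write $V(b)$ when $S$ contains all periods. Equivalently, $V_\emptyset(b)$ consists of the constants, and

$$
g\in V_S(b)\iff g'=\sum_{j\in S}g_j\Lambda_j'\ \text{ for some }g_j\in V_{S\setminus\{j\}}(b). \tag{7}
$$

**Theorem 1** (Identified Averages). *Let Assumption 1 hold and let $y\in\mathcal Y$. If the indexes $b_j(y)$, $j\in S$, are distinct, then $\mathbb E[g(\alpha(y))\mid x]$ is identified for every $g\in V_S(b(y))$.*

**Remark 2** (Varying Coefficients). If the indexes do not depend on the threshold, the theorem is immediate, because the spanning functions evaluated at $\alpha(y)$ equal $\Pr(Y_{j_1}<\dots<Y_{j_r}\le y\mid x,v)$ in the lower-tail case. In the DR model this equality generally fails, since the observed ordering depends on the whole path of the indexes. The theorem says that we can still recover the ordering probabilities that would prevail if the indexes were frozen at their values at $y$. ∎

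## 4. Width of the Identified Sets

### 4.1. Doubly Exponential Bounds

Define

$$
M_0=0,\qquad M_1=1,\qquad M_n=n+(n-1)(M_{n-2}+1).
$$

By induction, $M_n\ge(n-1)!!\ge\sqrt{(n-1)!}$ for $n\ge1$.

**Theorem 2** (Bounds for Counterfactual Probabilities). *Let Assumption 1 hold, let $y\in\mathcal Y$, and let $n=n(x,y)$ be the number of distinct values among $b_1(y),\dots,b_J(y)$. Let $\Gamma_y$ and $\widetilde\Gamma_y$ come from observationally equivalent structures. Then $\Gamma_y(\cdot\mid x)$ and $\widetilde\Gamma_y(\cdot\mid x)$ agree at $M_n$ or more points of $[\min_jb_j(y),\max_jb_j(y)]$. For every $b^*$,*

$$
\big|\Gamma_y(b^*\mid x)-\widetilde\Gamma_y(b^*\mid x)\big|\le\big[\tanh(D/4)\big]^{M_n},\qquad D=\max_j|b^*-b_j(y)|.
$$

The bound does not depend on how close the distinct indexes are to each other, and $b^*$ may lie outside their range. Table 1 compares it with the supremum of (4) over indexes with the same $D$.

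**Table 1.** Widths with $J$ distinct indexes and $D=4$, so that $\rho=\tanh 1$.

| $J$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $M_J$ | 3 | 7 | 16 | 37 | 91 | 235 |
| Binary data, worst case $\rho^J$ | 0.58 | 0.44 | 0.34 | 0.26 | 0.20 | 0.15 |
| Continuous data, upper bound $\rho^{M_J}$ | 0.44 | 0.15 | 0.013 | $4.2\times10^{-5}$ | $1.7\times10^{-11}$ | $1.6\times10^{-28}$ |

**Corollary 1** (Distributions and Quantile Effects). *Under Assumption 1, observationally equivalent structures satisfy*

$$
|F_k(y)-\widetilde F_k(y)|\le\omega(y):=\mathbb E\Big[\tanh\big(D(x,y)/4\big)^{M_{n(x,y)}}\Big],\qquad D(x,y)=\max_{j,l,k}|b_j^k(y)-b_l(y)|.
$$

*With $\omega=\sup_{y\in\mathcal Y}\omega(y)$, we have $Q_k(\tau-\omega)\le\widetilde Q_k(\tau)\le Q_k(\tau+\omega)$. If $Q_0$ and $Q_1$ are $L$-Lipschitz on $[\tau-\omega,\tau+\omega]$, then $|\widetilde\Delta(\tau)-\Delta(\tau)|\le2L\omega$.*

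### 4.2. Sharpness

The distribution of $(Y_1,\dots,Y_J)$ is infinite dimensional, while Theorem 1 extracts only finitely many numbers from it at each threshold. The next result shows that nothing more can be extracted in general.

Fix $x$, a threshold $y_0$ and distinct numbers $b_1,\dots,b_J$. Consider pairs of conditional structures given $x$ that satisfy Assumption 1(i)–(iv), share index functions with $b_j(y_0)=b_j$, and generate the same conditional distribution of the outcomes. Let $W(g;b)$ be the supremum, over all such pairs, of the difference between the two values of $\mathbb E[g(\alpha(y_0))\mid x]$.

**Theorem 3** (Exact Worst-Case Width). *For every bounded continuous $g$,*

$$
W(g;b)=2\operatorname{dist}(g,V(b)).
$$

*In particular, $\mathbb E[g(\alpha(y_0))\mid x]$ is identified in all these structures if and only if $g\in V(b)$. The supremum is unchanged if we require $\mathcal Y=\mathbb R$, indexes that do not vary with the threshold, and positive, infinitely differentiable densities of $Y_j$ given $(x,v)$.*

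Write $W_J(b^*)=W(\Lambda(\cdot+b^*);b_1,\dots,b_J)$.

**Theorem 4** (Rate). *Let $b_1,b_2,\dots$ be a bounded sequence of distinct numbers.*

*(i) For every $J\ge2$, $\ M_J+1\le\dim V(b_1,\dots,b_J)\le2(J+1)J^{J/2}$.*

*(ii) $W_J(b^*)>0$ whenever $b^*\notin\{b_1,\dots,b_J\}$.*

*(iii) For Lebesgue almost every $b^*$, as $J\to\infty$,*

$$
\log\log\frac1{W_J(b^*)}=\frac J2\log J+O(J).
$$

**Remark 3** (Role of Continuity). If the outcome takes a fixed finite number of values, the worst-case width is (4). To see this, take constant indexes and a pair that nearly attains (4) for binary data. Let each unit put almost all its mass on the two values adjacent to the threshold. The two outcome distributions are then arbitrarily close. They can be made equal by the correction at the end of the proof of Theorem 3. The bound needed for that correction is automatic here, because the outcome distributions span a finite-dimensional space. ∎

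## 5. Conclusion

In the logistic DR model with unrestricted unit effects, a continuous outcome is far more informative than its binarized version. The worst-case identification error for counterfactual distributions falls doubly exponentially in the number of periods, and it is already very small with five or six periods.

Narrow identified sets need not give short confidence intervals. The approximating functions in $V(b)$ can have large coefficients when the indexes are close together or the counterfactual is far from them, and the coefficient functions must be estimated into one tail. The best trade-off between approximation error and sampling error remains open, as does the case of other link functions.

## References

Abrevaya, J. (2000). Rank estimation of a generalized fixed-effects regression model. *Journal of Econometrics* 95, 1–23.

Arellano, M. and S. Bonhomme (2016). Nonlinear panel data estimation via quantile regressions. *Econometrics Journal* 19, C61–C94.

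Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

Botosaru, I. and C. Muris (2022). Identification of time-varying counterfactual parameters in nonlinear panel models. arXiv:2212.09193.

Chen, K.-T. (1977). Iterated path integrals. *Bulletin of the American Mathematical Society* 83, 831–879.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Chernozhukov, V., I. Fernández-Val and M. Weidner (2024). Network and panel quantile effects via distribution regression. *Journal of Econometrics* 240, 105009. arXiv:1803.08154.

Davezies, L., X. D'Haultfœuille and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

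Dobronyi, C., J. Gu and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.

Fernández-Val, I., W. Y. Gao, Y. Liao and F. Vella (2022). Dynamic heterogeneous distribution regression panel models, with an application to labor income processes. arXiv:2202.04154.

Gonchar, A. A., E. A. Rakhmanov and V. N. Sorokin (1997). Hermite–Padé approximants for systems of Markov-type functions. *Sbornik: Mathematics* 188, 671–696.

Goncharov, A. B. (2001). Multiple polylogarithms and mixed Tate motives. arXiv:math/0103059.

Gravin, N., E. Sun and Z. G. Tang (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proceedings of FOCS 2023*.

Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

Moran, S., M. Snir and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32, 938–949.

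Nikishin, E. M. (1980). On simultaneous Padé approximants. *Matematicheskii Sbornik* 113, 499–519.

Pakel, C. and M. Weidner (2023). Bounds on average effects in discrete choice panel data models. Working paper.

Ridder, G. and İ. Tunalı (1999). Stratified partial likelihood estimation. *Journal of Econometrics* 92, 193–232.

Szini, G. M. M. (2026). A pairwise differencing distribution regression approach for network models. arXiv:2608.04983.

## Appendix A. Proofs of Main Text Results

We condition on $x$ throughout.

### A.1. Technical Lemmas

A *word* is a list $w=((j_1,l_1),\dots,(j_m,l_m))$ of $2m$ distinct periods, and $S(w)$ is the set of these periods. The word $w^-$ is $w$ without its last pair. For integrable functions on $(-\infty,0]$, put

$$
\langle h_1,\dots,h_m\rangle=\int_{r_1<\dots<r_m<0}h_1(r_1)\cdots h_m(r_m)\,dr,
$$

with the empty bracket equal to one. For $\pi\in\mathbb R^J$, let $\lambda_j(r)=\Lambda(\pi_j+r)$ and

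$$
G_w(\pi)=\langle\lambda_{j_1}-\lambda_{l_1},\dots,\lambda_{j_m}-\lambda_{l_m}\rangle.
$$

We write $a+b$ for the vector with components $a+b_j$.

**Lemma 2** (Spanning Set). *If the $b_j$, $j\in S$, are distinct, then $V_S(b)$ is contained in the span of the functions $G_w(a+b)$ and $\Lambda_t(a)G_w(a+b)$, where $S(w)\subseteq S$ and $t\in S\setminus S(w)$.*

For the next lemma, consider the lower-tail case of Assumption 1(iv). Then $\alpha$ almost surely belongs to the set $\mathcal A$ of continuous paths for which each $\pi_j$ is nondecreasing and tends to $-\infty$ as $y\downarrow\inf\mathcal Y$. Let $\mathcal I_S$ be the smallest linear space of bounded functions on $\mathcal A$ that is closed under uniformly bounded pointwise limits of sequences and contains

$$
\prod_{j\in S'}P_j(y_j),\qquad S'\subseteq S,\quad y_j\in\mathcal Y.
$$

These products have identified means by Assumption 1(i). By dominated convergence, so does every element of $\mathcal I_S$.

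**Lemma 3** (Moving the Threshold). *For every word $w$ and every $y\in\mathcal Y$, $G_w(\pi(y))\in\mathcal I_{S(w)}$.*

**Lemma 4** (Counting Zeros). *Let $b_1<\dots<b_n$, and let $\nu$ be a finite signed measure that annihilates $V(b_1,\dots,b_n)$. Then $\xi\mapsto\int\Lambda(a+\xi)\,d\nu(a)$ has at least $M_n$ distinct zeros in $[b_1,b_n]$.*

The last two lemmas concern constant indexes. We map the outcome into $(0,1)$ by $y\mapsto\Lambda(y-y_0)$, so the threshold of interest becomes $1/2$. Let $\mathcal A_\infty$ be the set of infinitely differentiable bijections $\alpha:(0,1)\to\mathbb R$ with $\alpha'>0$. Let $\Pi(\alpha)$ be the joint density of the outcomes $Y_j=\alpha^{-1}(\eta_j)$. For a countably supported signed measure $\mu$ on $\mathcal A_\infty$, put $\Pi\mu=\int\Pi(\alpha)\,d\mu$.

Split $(0,1)$ into $K$ equal cells. A *pattern* $p$ records the cell of each outcome and the ordering of all $J$ outcomes. For cut points $\mathbf a=(-\infty=a_0\le a_1\le\dots\le a_K=\infty)$, assign $\eta_j$ to cell $k$ if $a_{k-1}<\eta_j\le a_k$, and record the ordering of the $\eta_j$. Let $\Pi_K(\mathbf a)$ be the resulting vector of pattern probabilities, and let $\mathcal R_K$ be the span of these vectors. The pattern probabilities of $\Pi(\alpha)$ are $\Pi_K(\mathbf a)$ with $a_k=\alpha(k/K)$.

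**Lemma 5** (Bounded Decomposition). *There is a constant $\kappa$, not depending on $K$, such that every $e\in\mathcal R_K$ is a finite sum $\sum_ic_i\Pi_K(\mathbf a^i)$ with $\sum_i|c_i|\le\kappa\|e\|$.*

**Lemma 6** (Reduction to Patterns). *For every $K$ and $\varepsilon>0$ there are probability densities $q_p$ on $(0,1)^J$, one for each pattern, and finitely supported probability measures $\mu_{\mathbf a}$ on $\mathcal A_\infty$, one for each $\mathbf a$, such that:*

*(i) if $p$ puts the outcomes in $J$ different cells, then $q_p$ is uniform on the corresponding box;*

*(ii) $\|\Pi\mu_{\mathbf a}-\sum_p\Pi_K(\mathbf a)_p\,q_p\|\le\varepsilon$;*

*(iii) $|\Lambda(\alpha(k/K))-\Lambda(a_k)|\le\varepsilon$ for $0<k<K$ and every $\alpha$ in the support of $\mu_{\mathbf a}$.*

### A.2. Proofs of the Theorems

**Proof of Theorem 1.** Consider the lower-tail case. If $t\notin S'$, then $P_t(y)\,\mathcal I_{S'}\subseteq\mathcal I_{S'\cup\{t\}}$. Indeed, the inclusion holds for the generating products and is preserved by linear combinations and bounded limits. Lemmas 2 and 3 now give $g(\alpha(y))\in\mathcal I_S$.

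In the upper-tail case, apply the same argument to $1-P_j(-y)=\Lambda(-\pi_j(-y))$, whose products also have identified means. This identifies the mean of $h(-\alpha(y))$ for each $h\in V_S(-b(y))$. By (7) and the symmetry of $\Lambda'$, the functions $a\mapsto h(-a)$ make up $V_S(b(y))$. ∎

**Proof of Theorem 2 and Corollary 1.** Choose a set $S$ of $n$ periods with distinct indexes at $y$. Let $\nu$ be the difference between the two conditional distributions of $\alpha(y)$. It annihilates $V_S(b(y))$ by Theorem 1. Lemma 4 gives $M_n$ points $\xi_m$ in the stated interval at which $\Gamma_y$ and $\widetilde\Gamma_y$ agree. Each satisfies $|b^*-\xi_m|\le D$, so (2) and Lemma 1 give the bound.

Averaging over $j$ and $x$ gives the bound for $F_k$. The bounds for the quantiles and their difference follow from the inclusions

$$
\{F_k\ge\tau+\omega\}\subseteq\{\widetilde F_k\ge\tau\}\subseteq\{F_k\ge\tau-\omega\}.\qquad∎
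$$

**Proof of Theorem 3.** The inequality $\le$ follows from (2) and Theorem 1, whose proof uses Assumption 1(v) only to fix the indexes. We prove the reverse inequality with constant indexes and paths in $\mathcal A_\infty$.

*Step 1: small discrepancies have small corrections.* Let $e\ne0$ be a finite linear combination of densities $\Pi(\alpha)$. We claim that $e=\Pi\mu$ for a countably supported signed measure with $\|\mu\|\le2\kappa\|e\|$.

Let $e_K\in\mathcal R_K$ be the vector of pattern masses of $e$. As $K\to\infty$, the box averages of $e$ converge to $e$ in $L^1$. The boxes in which two coordinates share a cell have total volume tending to zero. Hence, for large $K$,

$$
\Big\|e-\sum_p(e_K)_p\,q_p\Big\|\le\|e\|/4
$$

for every family of densities $q_p$ that satisfies Lemma 6(i).

By Lemma 5, $e_K=\sum_ic_i\Pi_K(\mathbf a^i)$ with $\sum_i|c_i|\le\kappa\|e\|$. Apply Lemma 6 with $\varepsilon=1/(4\kappa)$, and put $\mu_1=\sum_ic_i\mu_{\mathbf a^i}$. Then

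$$
\|\mu_1\|\le\kappa\|e\|,\qquad\|e-\Pi\mu_1\|\le\|e\|/2.
$$

The residual is again a finite linear combination of densities $\Pi(\alpha)$. Repeating the construction and summing the geometric series proves the claim.

*Step 2: an equivalent pair.* Let $\nu$ and $\tilde\nu$ be finitely supported probability measures on $\mathbb R$ that agree on $V(b)$. For $K=2$ and $\mathbf a=(-\infty,a,\infty)$, each pattern probability has the form

$$
\Pr(\eta_{j_1}<\dots<\eta_{j_r}\le a)\,\Pr(a<\eta_{j_{r+1}}<\dots<\eta_{j_J}).
$$

By (7), each factor belongs to the space for its own set of periods. By (7), the product rule and induction, $V_S\cdot V_{S'}\subseteq V_{S\cup S'}$ for disjoint $S$ and $S'$. So each pattern probability belongs to $V(b)$ and has the same mean under $\nu$ and $\tilde\nu$.

Mix the measures of Lemma 6 over $a\sim\nu$ and $a\sim\tilde\nu$ to obtain $\mu$ and $\tilde\mu$. Then $\|\Pi\mu-\Pi\tilde\mu\|\le2\varepsilon$. Step 1 gives a signed measure $\sigma=\sigma^+-\sigma^-$ with $\Pi\sigma=\Pi\mu-\Pi\tilde\mu$ and $\|\sigma\|\le4\kappa\varepsilon$.

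The positive measures $\mu+\sigma^-$ and $\tilde\mu+\sigma^+$ have the same image under $\Pi$, and hence the same total mass. After normalization they are observationally equivalent. By Lemma 6(iii), the difference between their means of $g(\alpha(1/2))$ tends to $\int g\,d(\nu-\tilde\nu)$ as $\varepsilon\to0$. Now apply (2). ∎

**Proof of Theorem 4.** *Part (i).* For a word with $m$ pairs, $G_w$ lies in the span of the $J^m$ functions $\langle\lambda_{s_1},\dots,\lambda_{s_m}\rangle$, and $m\le J/2$. Lemma 2 gives

$$
\dim V\le(J+1)\sum_{m\le J/2}J^m\le2(J+1)J^{J/2}.
$$

If $\dim V\le M_J$, some nonzero signed measure on $M_J+1$ points annihilates $V$. By Lemma 4 it annihilates the constants and $M_J$ different functions $\Lambda(\cdot+\xi_m)$. Their span consists of all functions $R(e^{-a})/\prod_m(e^{-a}+e^{\xi_m})$, where $R$ is a polynomial of degree at most $M_J$. These interpolate arbitrary values at $M_J+1$ points, a contradiction.

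*Part (ii).* In the variable $z=e^{-a}$, each $\Lambda_j$ is rational with its only pole at $-e^{b_j}$. By (7) and induction, every element of $V$ continues analytically along every path in $\mathbb C$ that avoids these poles. The function $\Lambda(\cdot+b^*)$ has a pole at $-e^{b^*}$, so it is not in $V$. Since $V$ is finite dimensional, Theorem 3 gives $W_J(b^*)>0$.

*Part (iii).* Theorem 2 and $M_J\ge\sqrt{(J-1)!}$ give $\log\log(1/W_J)\ge\frac J2\log J-O(J)$.

For the converse, let $N=\lceil2(J+1)J^{J/2}\rceil$ and $z_i=1+i/N$ for $0\le i\le N$. By part (i), there are weights $\nu_i$ on the points $-\log z_i$ that annihilate $V$ and satisfy $\sum_i|\nu_i|=2$. With $u=e^{b^*}$, Theorem 3 and (2) give

$$
W_J(b^*)\ge\Big|\sum_i\frac{\nu_iu}{u+z_i}\Big|=\frac{u\,|R(u)|}{\prod_i(u+z_i)},\qquad R(u)=\sum_i\nu_i\prod_{l\ne i}(u+z_l).
$$

Some $i$ has $|\nu_i|\ge1/N$, and for this $i$ we have $|R(-z_i)|\ge N^{-N-1}$.

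Suppose that $u$ is at distance at least $N^{-2}$ from every complex root $\zeta$ of $R$. Then $|z_i+\zeta|\le(u+3)N^2|u-\zeta|$ for each root. Factoring $R$ gives

$$
W_J(b^*)\ge u\,N^{-3N-1}(u+3)^{-2N-1}.
$$

The excluded values of $u$ have measure at most $2/N$, which is summable in $J$. By the Borel–Cantelli lemma, $\log(1/W_J(b^*))=O(N\log N)$ for almost every $b^*$. Taking logarithms completes the proof. ∎

## Supplementary Appendix

**Proof of Lemma 1.** We may assume that $b^*\ne\xi_m$ for all $m$. Write $\Lambda(a+b^*)=(1+u)/2$, where $u=\cos\theta$ and $\theta\in[0,\pi]$. Put $r_m=\tanh((b^*-\xi_m)/4)$. Then $\Lambda(a+\xi_m)$ is a nonconstant affine function of $1/(u-u_m)$, where

$$
u_m=\coth\frac{b^*-\xi_m}2=\frac{r_m+r_m^{-1}}2.
$$

Define

$$
B(\zeta)=\zeta\prod_m\frac{\zeta-r_m}{1-r_m\zeta},\qquad T=\frac{B(\zeta)+B(1/\zeta)}2,\qquad u=\frac{\zeta+\zeta^{-1}}2.
$$

Then $T$ is a rational function of $u$. Its finite poles are simple and located at the $u_m$, and $T\sim u/\prod_m(-r_m)$ at infinity. So $\Lambda(a+b^*)-\frac12\prod_m(-r_m)\,T$ belongs to the span in the lemma.

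For $\zeta=e^{i\theta}$ we have $|B|=1$, and the argument of $B$ runs from $0$ to $(M+1)\pi$. Thus $|T|\le1$, and $T$ alternates between $1$ and $-1$ at $M+2$ points. The approximation error is therefore $\frac12\prod_m|r_m|$. A strictly better approximant would differ from this one by a nonzero element of the span with $M+1$ zeros. This is impossible, because its numerator has degree at most $M$. ∎

**Proof of Lemma 2.** Let $U_S$ be the span in the statement, and view $G_w$ as a function of $a$. If $(j,l)$ is the last pair of $w$, then $G_w'=G_{w^-}(\Lambda_j-\Lambda_l)$. By (7) and induction on $S$, it suffices to show that $f\Lambda_t'$ has a primitive in $U_S$ whenever $f$ is a spanning function of $U_{S\setminus\{t\}}$.

First let $f=G_w$. If $w$ is empty, the primitive is $\Lambda_t$. Otherwise,

$$
G_w\Lambda_t'=(G_w\Lambda_t)'-G_{w^-}\{\Lambda_t(1-\Lambda_l)-\Lambda_t(1-\Lambda_j)\}.
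$$

By (3), the term in braces is a linear combination of $\Lambda_t-\Lambda_l$ and $\Lambda_t-\Lambda_j$. Its product with $G_{w^-}$ has a primitive in $U_S$, obtained by appending $(t,l)$ and $(t,j)$ to $w^-$.

Next let $f=G_w\Lambda_s$. Apply (5) to the pair $(s,t)$. The coefficient of $\Lambda_s\Lambda_t'$ there is $2-e^\delta-e^{-\delta}\ne0$. Hence $\Lambda_s\Lambda_t'$ is a linear combination of $\Lambda_t'$ and $\Lambda_s-\Lambda_t$. The first term is covered by the previous case. The second is handled by appending $(s,t)$ to $w$. ∎

**Proof of Lemma 3.** *Step 1: integration.* Let $\phi(y)\in\mathcal I_S$ be uniformly bounded and continuous in $y$ on a compact interval. For $l\notin S$, the integral $\int\phi\,dP_l$ over this interval belongs to $\mathcal I_{S\cup\{l\}}$. For any $s,t$, the integral $\int\phi\,d\delta_{st}$ belongs to $\mathcal I_S$. In both cases the Riemann–Stieltjes sums lie in the stated space and converge boundedly.

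*Step 2: the differential system.* Let $h_q=\lambda_{s_q}$. Differentiate $\langle h_1,\dots,h_m\rangle$ with respect to $\pi_{s_q}$, and integrate out $r_q$ between its two neighbors. Collecting terms gives

$$
\begin{aligned}
d\langle h_1,\dots,h_m\rangle={}&\langle h_1,\dots,h_{m-1}\rangle\,\Lambda(\pi_{s_m})\,d\pi_{s_m}\\
&+\sum_{q<m}\langle h_1,\dots,h_qh_{q+1},\dots,h_m\rangle\,d\delta_{s_qs_{q+1}}.
\end{aligned}
$$

All integrals converge because $\lambda_j(r)\le e^{\pi_j+r}$.

Let $G_w^q[h]$ be the bracket that defines $G_w$, with entries $q$ and $q+1$ replaced by the single entry $h$. Put $\epsilon_{j_q}=1$ and $\epsilon_{l_q}=-1$. Sum the last display over $s_q\in\{j_q,l_q\}$ with these signs, and substitute $\lambda_s\lambda_t=\lambda_s-\lambda_s(1-\lambda_t)$. We obtain

$$
\begin{aligned}
dG_w={}&G_{w^-}\,dL_{j_ml_m}-\sum_{q<m}G_w^q[\lambda_{j_q}-\lambda_{l_q}]\,d\delta_{j_{q+1}l_{q+1}}\\
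&-\sum_{q<m}\ \sum_{s\in\{j_q,l_q\}}\ \sum_{t\in\{j_{q+1},l_{q+1}\}}\epsilon_s\epsilon_t\,G_w^q[\lambda_s(1-\lambda_t)]\,d\delta_{st}.
\end{aligned}\tag{S.1}
$$

By the chain rule, this holds along the continuous monotone path $y\mapsto\pi(y)$. Every bracket in (S.1), and $G_w$ itself, is bounded uniformly in $y$ and $\alpha$. This follows from Assumption 1(iii) and

$$
\int_{\mathbb R}|\lambda_s-\lambda_t|=|\delta_{st}|,\qquad\int_{\mathbb R}\lambda_s(1-\lambda_t)\le1+|\delta_{st}|.
$$

*Step 3: induction on $m$.* The empty word is trivial. Integrate (S.1) over $[y',y]\subset\mathcal Y$. The first term gives an element of $\mathcal I_{S(w)}$ by (6), the induction hypothesis and Step 1, because $j_m,l_m\notin S(w^-)$. The second sum involves shorter words and is covered by Step 1.

For the third sum we must allow the indexes to cross. Write $\delta=\delta_{st}$ and $\chi_N(u)=\min\{1,(N|u|-1)^+\}$. By (3),

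$$
\chi_N(\delta)\,G_w^q[\lambda_s(1-\lambda_t)]=\frac{\chi_N(\delta)}{1-e^{-\delta}}\,G_w^q[\lambda_s-\lambda_t],
$$

where the ratio is zero near $\delta=0$. The right side is a known bounded continuous multiple of the function for a shorter word. Its integral against $d\delta$ therefore belongs to $\mathcal I_{S(w)}$. Letting $N\to\infty$ gives the same conclusion with $1\{\delta\ne0\}$ in place of $\chi_N(\delta)$.

The remaining signed measure $1\{\delta=0\}\,d\delta$ is zero. Indeed, its mass on any interval $[y_1,y_2]$ is

$$
\lim_N\int_{y_1}^{y_2}\{1-\chi_N(\delta)\}\,d\delta=\lim_N\int_{\delta(y_1)}^{\delta(y_2)}\{1-\chi_N(u)\}\,du=0.
$$

Thus $G_w(\pi(y))-G_w(\pi(y'))\in\mathcal I_{S(w)}$. Finally, $G_w(\pi(y'))\to0$ boundedly as $y'\downarrow\inf\mathcal Y$. ∎

**Proof of Lemma 4.** *Step 1: change of variable.* Let $\Omega$ be a nondegenerate compact interval and $C\subset\mathbb R\setminus\Omega$ a finite set. Define a space $V(\Omega,C)$ of functions on $\Omega$ recursively by

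$$
g\in V(\Omega,C)\iff g'(z)=\sum_{c\in C}\frac{g_c(z)}{(z-c)^2}\ \text{ for some }g_c\in V(\Omega,C\setminus\{c\}). \tag{S.2}
$$

This space contains the constants and each $1/(z-c)$, $c\in C$. It is invariant under a real Möbius change of variable $\psi$ with no pole on $\Omega\cup C$, because $1/(\psi(z)-\psi(c))$ is a nonconstant affine function of $1/(z-c)$.

Choose $b_0<b_1$ and put $z=\Lambda(a+b_0)$. For $\xi>b_0$, the function $\Lambda(a+\xi)$ is a nonconstant affine function of $1/(z-c(\xi))$, where $c(\xi)=1/(1-e^{\xi-b_0})$ is negative and increasing in $\xi$. By (7), $V(b)$ becomes $V([0,1],\{c(b_1),\dots,c(b_n)\})$.

It therefore suffices to prove the first of the following two statements, in which $|C|=n$.

$(A_n)$ *If $C$ lies to the left of $\Omega$ and a finite signed measure $\nu$ on $\Omega$ annihilates $V(\Omega,C)$, then $\hat\nu(u)=\int(z-u)^{-1}d\nu(z)$ has at least $M_n$ distinct zeros in the convex hull of $C$.*

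$(B_n)$ *For any position of $C$ outside $\Omega$, a continuous function $h$ orthogonal to $V(\Omega,C)$ in $L^2(\Omega)$ has at least $M_n+1$ distinct zeros in the interior of $\Omega$.*

Statements $(A_0)$ and $(A_1)$ are immediate. We show that $(A_n)$ implies $(B_n)$ and that $(B_{n-2})$ implies $(A_n)$.

*Step 2: $(A_n)$ implies $(B_n)$.* The map $z\mapsto1/(z_0-z)$, with $z_0$ slightly to the right of $\Omega$, sends $C$ to the left of the image of $\Omega$. Its Jacobian is positive, so we may assume that $C$ lies to the left of $\Omega$.

By $(A_n)$, $h$ is orthogonal to the constants and to $1/(z-u_m)$ for $M_n$ distinct points $u_m$ to the left of $\Omega$. It is then orthogonal to $R(z)/\prod_m(z-u_m)$ for every polynomial $R$ of degree at most $M_n$. If $h$ had at most $M_n$ interior zeros, we could choose $R$ to change sign exactly where $h$ does. The inner product would then be nonzero, a contradiction.

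*Step 3: closure under Cauchy transforms.* Let $\Omega'=[c',c'']$ be disjoint from $\Omega$. Let $C'$ be disjoint from both intervals, and put $C=C'\cup\{c',c''\}$. We claim that

$$
f\in V(\Omega',C')\quad\Longrightarrow\quad\mathcal Cf(z):=\int_{c'}^{c''}\frac{f(u)}{z-u}\,du\ \in\ V(\Omega,C). \tag{S.3}
$$

We use induction on $|C'|$. Integration by parts and (S.2) give

$$
(\mathcal Cf)'(z)=\frac{f(c')}{z-c'}-\frac{f(c'')}{z-c''}+\sum_{c\in C'}\int_{c'}^{c''}\frac{f_c(u)}{(u-c)^2(z-u)}\,du.
$$

Insert the identity

$$
\frac1{(u-c)^2(z-u)}=\frac1{(z-c)^2}\Big[\frac1{z-u}+\frac{z+u-2c}{(u-c)^2}\Big].
$$

This yields

$$
(\mathcal Cf)'(z)=\sum_{c\in C'}\frac{\mathcal Cf_c(z)}{(z-c)^2}+R(z),
$$

where $R$ is rational, with poles of order at most two, all in $C$. By induction, $\mathcal Cf_c\in V(\Omega,C\setminus\{c\})$, so the sum has the form required in (S.2).

The other terms in the last display are $O(z^{-2})$ at infinity, so $R$ is too. Hence $R$ is a linear combination of functions $(z-c)^{-2}$ and

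$$
\frac1{(z-c)(z-d)}=\frac1{(z-d)^2}\Big(1+\frac{c-d}{z-c}\Big),\qquad c\ne d\in C.
$$

Both types have the form (S.2). This proves (S.3), including the base case $C'=\emptyset$.

*Step 4: $(B_{n-2})$ implies $(A_n)$.* The function $\hat\nu$ vanishes at the $n$ points of $C$. Let $c'<c''$ be consecutive points of $C$, and put $C'=C\setminus\{c',c''\}$. For $f\in V([c',c''],C')$, Fubini's theorem and (S.3) give

$$
\int_{c'}^{c''}f(u)\hat\nu(u)\,du=\int\mathcal Cf\,d\nu=0.
$$

By $(B_{n-2})$, $\hat\nu$ has at least $M_{n-2}+1$ zeros in $(c',c'')$. There are $n-1$ such gaps, so the total is at least $n+(n-1)(M_{n-2}+1)=M_n$. ∎

**Proof of Lemma 5.** The argument adapts the coning construction for simplicial chains, with cell 1 as the apex.

A nondecreasing map $\phi:\{1,\dots,K\}\to\{1,\dots,K\}$ acts on patterns by relabeling the cells and keeping the ordering. The induced linear map $\phi_*$ has norm at most one. It sends each $\Pi_K(\mathbf a)$ to another such vector, which uses only cells in the range of $\phi$.

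Call the set of occupied cells other than cell 1 the *trace* of a pattern. Suppose that every pattern charged by $e\in\mathcal R_K$ has a trace of size at most $r$, where $r\ge1$. This is always true for $r=J$.

Let $B=\{k_1<\dots<k_r\}\subseteq\{2,\dots,K\}$ and $k_0=1$. For $s\in\{0,1\}^r$, let $\phi_{B,s}$ send $k_q$ to $k_{q-s_q}$ for $q\ge1$. Let it send every other cell to the largest element of $B\cup\{1\}$ that does not exceed it. This map is nondecreasing. Define

$$
E_B=\sum_{s\in\{0,1\}^r}(-1)^{s_1+\dots+s_r}(\phi_{B,s})_*.
$$

If a pattern does not occupy some $k_q$, the terms with $s_q=0$ and $s_q=1$ cancel on it. Thus $E_Be$ depends only on the part of $e$ with trace exactly $B$, and

$$
\sum_B\|E_Be\|\le2^r\|e\|.
$$

On a pattern with trace $B$, the term $s=0$ is the identity. Every other term shrinks the trace, because it empties $k_q$ for the largest $q$ with $s_q=1$. Consequently $e-\sum_BE_Be$ belongs to $\mathcal R_K$, has norm at most $(1+2^r)\|e\|$, and charges only traces of size at most $r-1$.

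Each $E_Be$ lies in the span of the vectors $\Pi_K(\mathbf a)$ that use only the cells $B\cup\{1\}$. After relabeling, this span is $\mathcal R_{r+1}$, whatever $B$ and $K$ are. Choosing a basis among its generators gives the required decomposition there, with a constant that depends only on $r$ and $b$.

Apply this reduction for $r=J,\dots,1$. The final residual is supported on cell 1, so it is fixed by $\phi_*$ for the constant map $\phi\equiv1$. It is therefore a multiple of a single generator. None of the constants depends on $K$. ∎

**Proof of Lemma 6.** *Step 1: a nearly invariant random set.* Fix $n\ge J$. We claim that for some $N$ there are random integers $1\le t_1<\dots<t_n\le N$ with two properties.

(a) For $r\le J$ and $i_1<\dots<i_r$, the law of $(t_{i_1},\dots,t_{i_r})$ is within $\varepsilon$ of the law of $(t_1,\dots,t_r)$.

(b) The law of $t_1$ is within $\varepsilon$ of the uniform law on $\{1,\dots,N\}$.

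For $B\subseteq\{1,\dots,n\}$ with $1\le|B|\le J$, write $t_B=\{t_i:i\in B\}$. The sum of the distances in (a) equals

$$
\max_{(f_B)}\ \mathbb E\sum_B\big[f_B(t_B)-f_B(\{t_1,\dots,t_{|B|}\})\big],
$$

where $f_B$ ranges over functions from $|B|$-element subsets of $\{1,\dots,N\}$ to $[-1,1]$. By the finite-dimensional minimax theorem, it suffices to find, for each family $(f_B)$, one nonrandom $t$ for which the sum is at most $\varepsilon$.

Color each $r$-element subset by the vector of values $(f_B)_{|B|=r}$, rounded to precision $\varepsilon2^{-n}$. The number of colors does not depend on $N$ or on the family. By Ramsey's theorem, for large $N$ there is an $n$-element set whose $r$-element subsets have a single color for each $r\le J$. This set is the required $t$, which proves (a).

Now add to all the $t_i$ a common independent shift, uniform on a sufficiently long range of nonnegative integers, and enlarge $N$ accordingly. This preserves (a) and gives (b).

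*Step 2: the random path.* The variables $U_j=\Lambda(\eta_j)$ have densities $h_j$ that are continuous on $[0,1]$. Split each nonempty interval $(\Lambda(a_{k-1}),\Lambda(a_k)]$ into $n$ equal pieces. Let $\bar U_j$ be independent variables whose densities are the averages of $h_j$ over the pieces. All pieces have length at most $1/n$. We can therefore choose $n$, independently of $\mathbf a$, so that the laws of $U$ and $\bar U$ are within $\varepsilon$, and the probability that two of the $\bar U_j$ share a piece is at most $\varepsilon$.

Split each outcome cell into $N$ equal subcells. Draw the integers of Step 1 independently for each cell. Let $\psi$ map piece $i$ of interval $k$ onto subcell $t_i$ of cell $k$ by an increasing affine map. Then $\psi$ is the quantile function of a distribution function $A$ on $[0,1]$ with a step density, and $A(k/K)=\Lambda(a_k)$. There are finitely many possible $A$. Given $A$, the outcomes $Y_j=\psi(U_j)$ are independent with densities $h_j(A)A'$. This is model (1) with $\alpha=\Lambda^{-1}\circ A$.

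Define $q_p$ by treating the cells independently, as follows. If $p$ puts $r\ge2$ outcomes in a cell, place them, in the order given by $p$, in subcells distributed as $(t_1,\dots,t_r)$. If it puts one outcome there, choose its subcell uniformly. Within subcells, take independent uniform positions. Then $q_p$ does not depend on $\mathbf a$ and satisfies (i).

Condition on the $\bar U_j$ lying in given distinct pieces. These determine the pattern $p$. By (a) and (b), the conditional law of $(\psi(\bar U_j))_j$ is within $2J\varepsilon$ of $q_p$. Accounting for shared pieces, and for the replacement of $U$ by $\bar U$ in both the outcomes and the pattern probabilities, gives (ii) with error $(2J+4)\varepsilon$.

*Step 3: smoothing.* Replace each of the finitely many step densities $A'$ by a positive, infinitely differentiable density on $[0,1]$ that is close to it in $L^1$. The new $A$ is uniformly close to the old one, and each $h_j(A)A'$ changes arbitrarily little in $L^1$. The paths $\Lambda^{-1}\circ A$ now belong to $\mathcal A_\infty$ and satisfy (iii). Rescaling $\varepsilon$ completes the proof. ∎
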